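# Finite-Size Error Bounds and an Exact Single-Objective Limit Criterion for the SCORE Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** The SCORE law of Pasupathy et al. [2014] says that, as the number of competing systems grows, the rate-optimal simulation budget of a suboptimal system becomes inversely proportional to its score. We replace this limit by an inequality valid at every problem size. We consider static allocations to independently simulated, light-tailed systems with any number of correlated objectives and constraints. We suppose either that the observations are Gaussian with covariance eigenvalues in a fixed range, or that the rate functions have common quadratic envelopes around a box containing the means and thresholds. The squared errors in the law, measured on the square-root scale and summed over *all* suboptimal systems, are then at most a constant times the number of feasible Pareto systems. Ties are excluded, but no minimum gap is needed, and the Gaussian bound is sharp within a factor of four. For one objective, the law holds in the limit for every system if and only if an explicit series diverges or vanishes. A Gaussian counterexample shows that the original limit theorem needs this correction when objective and constraints are correlated. For Gaussian problems with one objective, we also find the leading constants of the error and of the best system's allocation. Finally, we give a score-based allocation with a guaranteed fraction of the optimal rate.

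*Additional Key Words and Phrases:* constrained simulation optimization; ranking and selection; Pareto set; large deviations

## 1. INTRODUCTION

Stochastically constrained ranking and selection seeks the best feasible member of a finite collection of simulated systems. A standard way to divide the simulation budget is to maximize the exponential decay rate of the probability of false selection. With correlated performance measures, this is a bilevel program whose size grows with the number of systems.

Pasupathy et al. [2014] proposed a simple substitute. Each suboptimal system $i$ has a *score* $S_i$, the large-deviations cost of appearing feasible and no worse than the true best system. Let $\alpha^*$ be the optimal allocation, and let $R_i$ be the decay rate of the error caused by system $i$. Their Theorems 4.2 and 4.3 assert that

$$
\frac{R_i(\alpha^*)}{\alpha_i^*}\to S_i,\qquad \frac{\alpha_i^*}{\alpha_k^*}\to\frac{S_k}{S_i} \tag{1}
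$$

as the number $\tilde r$ of systems that compete with the best in objective value tends to infinity. We call (1) the *SCORE law*. Their hypotheses include a fixed minimum gap, bounded means, and quadratic envelopes on the rate functions (their Assumptions 5–7). They give no error bound. Moreover, the gap assumption fails when systems accumulate near the optimum or near a constraint boundary.

### 1.1. Overview of Questions Answered

We allow several objectives, so the target is the set of feasible Pareto systems. Let $p$ be its size, with $p=1$ for one objective. Let $z^*$ be the optimal rate, and put $\rho_i=\alpha_i^*S_i/z^*$. Then $\rho_i\ge1$, and the SCORE law says that $\rho_i\to1$. We ask three questions.

**Q.1** How accurate is the law on a given finite problem, with no minimum gap?

**Q.2** Exactly when does the limit (1) hold, and how fast is it approached?

**Q.3** Can a score-based allocation be guaranteed to be nearly optimal?

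The following answers hold under Assumptions 1–4 of §2.3. They involve a constant $\kappa$ that depends on neither the number of systems nor the gaps. For Gaussian observations, $\kappa$ is the ratio of the upper and lower bounds on the covariance eigenvalues.

Our main result, Theorem 4.1, answers Q.1:

$$
\sum_{i\ \text{suboptimal}}\big(\sqrt{\rho_i}-1\big)^2\le\kappa p .
$$

Thus the law holds to any prescribed accuracy for all but $O(p)$ systems. Example 6.1 shows that $\kappa p$ cannot be replaced by anything smaller than $\kappa p/4$.

Theorem 4.3 answers Q.2 for one objective. It assigns each system a weight $\omega_i\ge0$. The law holds in the limit for every system exactly when $\sum_i\omega_i$ is infinite or zero. Sufficiency needs none of the original Assumptions 5–7.

The original count $\tilde r$ is the number of positive terms in this series, so $\tilde r\to\infty$ is not enough. Indeed, Example 6.2 satisfies all the hypotheses of Pasupathy et al. [2014] and violates (1). For Gaussian problems with one objective, Theorem 4.5 bounds each error from both sides and identifies the constant left undetermined in their Theorem 4.4.

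Theorem 5.1 answers Q.3. Solving the allocation problem for only the feasible Pareto systems and the $k$ systems of smallest score is enough to secure the fraction $(1+\sqrt{\kappa p/(k+1)})^{-2}$ of the optimal rate.

### 1.2. Competitors

Allocation by inverse squared standardized gaps goes back to Chen et al. [2000]. Glynn and Juneja [2004] characterized the rate-optimal allocation without constraints, and Hunter and Pasupathy [2013] added constraints with independent estimators. Two later lines of work are closest to ours.

(i) Feldman and Hunter [2018] and Applegate et al. [2020] extend SCORE to two and to more objectives. Their limits concern Gaussian observations, no stochastic constraints, and a fixed Pareto set, under regularity conditions on the added systems. Theorem 4.1 is nonasymptotic, and it allows constraints, non-Gaussian observations, vanishing gaps, and a growing Pareto set. It leaves $O(p)$ exceptional systems. Corollary 4.2 controls those as well, under a hypothesis modeled on the requirement in that work that systems be added all along the Pareto front.

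(ii) Garivier and Kaufmann [2016] reduce the analogous unconstrained single-objective program to a scalar equation, and Barrier et al. [2022] analyze it for unit-variance Gaussian observations. In our notation, Proposition 8 of the latter paper reads $\sum_i(\rho_i-1)^2=1$. This also follows from the balance condition of Glynn and Juneja [2004]. That identity is the closest precursor of Theorem 4.1, and it is an equality case of Theorem 4.5(i). It rests on an explicit formula for the pairwise rates, which is unavailable in our setting.

Adaptive sampling raises different questions. Kone et al. [2025] study constrained Pareto set identification at fixed confidence. Li and Wan [2026] show that procedures tracking the optimal static allocation can have error exponent zero. All results below concern static allocations.

## 2. PROBLEM SETTING AND FORMULATION

### 2.1. Problem Statement

System $i\le r$ produces observations $(H_i,G_i)\in\mathbb R^d\times\mathbb R^s$ with mean $\mu_i=(h_i,g_i)$, where $d\ge1$ and $s\ge0$. It is *feasible* if $g_i\le\gamma$. System $k$ *dominates* system $i$ if $h_k\le h_i$ and $h_k\ne h_i$.

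Let $\mathcal P$ be the set of feasible systems that no feasible system dominates, and let $p=|\mathcal P|$. The remaining systems form the set $\mathcal N$ and are called *suboptimal*. Both sets are taken to be nonempty.

An allocation $\alpha$ gives system $i$ the fraction $\alpha_i$ of a budget $t$. A false selection, FS, occurs if the set computed from the sample means differs from $\mathcal P$. We study the allocations that maximize the decay rate of $P\{\mathrm{FS}\}$. For $d=1$, this is the problem of Pasupathy et al. [2014].

### 2.2. Notational Conventions

Vector inequalities are coordinatewise, $|\cdot|$ is the Euclidean norm, and $a_+=\max(a,0)$. A *configuration* $w=(w_1,\dots,w_r)$, with $w_i=(x_i,y_i)$, is a possible value of the sample means. Define the closed sets

$$
\begin{aligned}
\mathcal A_0&=\{w: y_{\ell j}\ge\gamma_j\text{ for some }\ell\in\mathcal P,\ j\le s\}\cup\{w:x_\ell\le x_{\ell'}\text{ for some distinct }\ell,\ell'\in\mathcal P\},\\
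\mathcal A_i&=\{w:y_i\le\gamma,\text{ and for each }\ell\in\mathcal P\text{ some }j\le d\text{ has }x_{ij}\le x_{\ell j}\},\qquad i\in\mathcal N .
\end{aligned}
$$

Let $I_i$ be the Cramér rate function of $(H_i,G_i)$, and write $I_{\mathcal P}(w)=\sum_{\ell\in\mathcal P}I_\ell(w_\ell)$. Infima and inequalities over configurations refer only to those at which every $I_i(w_i)$ is finite.

### 2.3. Assumptions

The first three assumptions hold throughout. They correspond to Assumptions 1–4 of Pasupathy et al. [2014], for i.i.d. replications.

**Assumption 1.** *Replications are i.i.d. within each system and independent across systems. Each $(H_i,G_i)$ has a nonsingular covariance matrix $\Sigma_i$, and its cumulant generating function is steep and finite near the origin.*

**Assumption 2.** *The configuration $(\mu_1,\dots,\mu_r)$ lies neither in $\mathcal A_0$ nor in any $\mathcal A_i$, $i\in\mathcal N$.*

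This excludes exact ties but imposes no minimum gap.

**Assumption 3.** *Let $\mathcal H$ be the smallest closed box containing $h_1,\dots,h_r$. Then $\mathcal H\times\{\gamma\}$ lies in the interior of the effective domain of every $I_i$.*

The next assumption provides uniformity across systems. It is imposed only where stated.

**Assumption 4.** *For some $0<\underline\sigma\le\bar\sigma<\infty$, one of the following holds.*

*(a) The observations are Gaussian, and the eigenvalues of every $\Sigma_i$ lie in $[\underline\sigma^2,\bar\sigma^2]$. In this case set $\kappa=\bar\sigma^2/\underline\sigma^2$.*

*(b) A compact box $\mathcal B$ of diameter $D$ contains every $\mu_i$ and every $(h_i,\gamma)$. For some $\beta\in(0,D]$, every $i$, and every $\xi$ within distance $\beta$ of $\mathcal B$,*

$$
\frac{|\xi-\mu_i|^2}{2\bar\sigma^2}\le I_i(\xi)\le\frac{|\xi-\mu_i|^2}{2\underline\sigma^2}.
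$$

*In this case set $\kappa=\big(2D\bar\sigma/(\beta\underline\sigma)\big)^4$.*

Case (a) does not restrict the means. Case (b) is the original pair of Assumptions 6 and 7, imposed on all systems and on a box with a margin $\beta$. When $r$ grows, the constants in Assumption 4 are held fixed.

## 3. CHARACTERIZATION OF THE OPTIMAL BUDGET ALLOCATION

For $\alpha\ge0$ and $i\in\{0\}\cup\mathcal N$, put

$$
R_i(\alpha)=\inf_{w\in\mathcal A_i}\sum_{k\le r}\alpha_kI_k(w_k),\qquad z(\alpha)=\min_{i\in\{0\}\cup\mathcal N}R_i(\alpha),
$$

with $\inf\emptyset=\infty$. In computing $R_i$, we may leave every system outside $\mathcal P\cup\{i\}$ at its mean. The functions $R_i$ are concave, nondecreasing, and positively homogeneous.

Let $\mathcal U$ be the set of $x\in\mathbb R^d$ such that, for each $\ell\in\mathcal P$, some $j$ has $x_j\le h_{\ell j}$. The *score* of $i\in\mathcal N$ is

$$
S_i=\inf\{I_i(x,y):x\in\mathcal U,\ y\le\gamma\}.
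$$

Assumptions 2 and 3 give $0<S_i<\infty$. For $d=1$ this is the original score.

**Lemma 3.1.** *For $\alpha>0$, we have $-\lim_{t\to\infty}t^{-1}\log P\{\mathrm{FS}\}=z(\alpha)$. The maximum $z^*$ of $z$ over allocations is attained and lies in $(0,\infty)$. Every maximizer $\alpha^*$ is positive, and $n^*=\alpha^*/z^*$ solves*

$$
\text{Problem }C:\qquad\text{minimize }\sum_{k\le r}n_k\quad\text{s.t.}\quad R_i(n)\ge1\ \text{ for } i\in\{0\}\cup\mathcal N,\quad n\ge0 .
$$

*Moreover, $R_i(n^*)=1$ and $n_i^*\ge1/S_i$ for all $i\in\mathcal N$.*

*Proof.* See Appendix A. □

This covering form of the allocation problem is standard; see, for example, Chen et al. [2017]. From now on, $\alpha^*$ is any maximizer, and

$$
\rho_i=n_i^*S_i\ge1,\qquad m=\min_{\ell\in\mathcal P}n_\ell^* .
$$

Lemma 3.1 gives the exact relations

$$
\frac{R_i(\alpha^*)}{\alpha_i^*}=\frac{S_i}{\rho_i},\qquad\frac{\alpha_i^*}{\alpha_k^*}=\frac{S_k}{S_i}\cdot\frac{\rho_i}{\rho_k}. \tag{2}
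$$

The score treats the systems in $\mathcal P$ as known. To measure how much their estimation error can help system $i$, call $\kappa_i\in(0,\infty)$ a *comparison constant* for $i$ if

$$
\sqrt{S_i}\le\sqrt{I_i(w_i)}+\sqrt{\kappa_iI_{\mathcal P}(w)}\qquad\text{for all }w\in\mathcal A_i. \tag{3}
$$

This property involves only the systems in $\mathcal P\cup\{i\}$.

**Lemma 3.2.** *Every $i\in\mathcal N$ has a comparison constant. Under Assumption 4, $\kappa$ is a comparison constant for every $i\in\mathcal N$.*

*Proof.* See Appendix B. □

Applying the Cauchy–Schwarz inequality to (3) shows that, for $n>0$,

$$
R_i(n)\ge\frac{S_i}{1/n_i+\kappa_i/\min_{\ell\in\mathcal P}n_\ell}. \tag{4}
$$

At $n=n^*$ this becomes

$$
1-\frac1{\rho_i}\le\frac{\kappa_i}{mS_i}. \tag{5}
$$

For the rest of this section let $d=1$. Label the best feasible system 1, so that $\mathcal P=\{1\}$ and $m=n_1^*$. Write $\sigma_i^2=\operatorname{Var}H_i$.

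Let $K(u)$ be the rate function of $H_1$ evaluated at $h_1+u$. By Assumption 1, $K$ has compact level sets and is strictly convex on its effective domain. It is smooth near zero, with $K(0)=K'(0)=0$ and $K''(0)=\sigma_1^{-2}$. Define

$$
S_i(u)=\inf\{I_i(x,y):x\le h_1+u,\ y\le\gamma\}.
$$

This function is finite, convex, and nonincreasing on a neighborhood of $[0,\infty)$, and $S_i(0)=S_i$. Let $-\lambda_i(u)$ be its right derivative, and write $\lambda_i=\lambda_i(0)$.

Let $J$ be the minimum over $j\le s$ of the rate function of $G_{1j}$ at $\gamma_j$, with $J=\infty$ if $s=0$. The constraint $R_0(n)\ge1$ then reads $n_1\ge1/J$, and

$$
R_i(n)=\min_{u\ge0}\{n_1K(u)+n_iS_i(u)\}. \tag{6}
$$

Let $u_i$ be the unique minimizer in (6) at $n=n^*$. The next lemma is the balance condition of Glynn and Juneja [2004] and of Pasupathy et al. [2014, Lemma 3.2], with the constraint $n_1\ge1/J$ retained.

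**Lemma 3.3.** *Let $d=1$. Then $S_i(u_i)>0$. The ratios $q_i=K(u_i)/S_i(u_i)$ satisfy $\sum_{i\in\mathcal N}q_i\le1$, with equality if $m>1/J$.*

*Proof.* By (6), $R_i(n)$ is the minimum of $n_1a+n_ib$ over the closed convex set

$$
\{(a,b):a\ge K(u)\text{ and }b\ge S_i(u)\text{ for some }u\ge0\}.
$$

At $n^*$ the minimizer is unique. Hence $R_i$ is differentiable there, with gradient $(K(u_i),S_i(u_i))$ [Rockafellar 1970, Corollary 23.5.3 and Theorem 25.1].

Problem $C$ satisfies Slater's condition by homogeneity. It therefore has multipliers $\nu_0,\nu_i\ge0$ with $\nu_iS_i(u_i)=1$ and $\nu_0+\sum_i\nu_iK(u_i)=1$. Complementary slackness gives $\nu_0=0$ if $m>1/J$. □

Pasupathy et al. [2014] state (1) for the relaxation that drops $n_1\ge1/J$. Whenever $m>1/J$, convexity shows that $n^*$ also solves that relaxation.

## 4. ACCURACY OF THE SCORE APPROXIMATION

### 4.1. Allocations to Suboptimal Systems

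Our main result holds for any numbers of objectives and constraints.

**Theorem 4.1.** *For any comparison constants $\kappa_i$,*

$$
\sum_{i\in\mathcal N}\frac{(\sqrt{\rho_i}-1)^2}{\kappa_i}\le p. \tag{7}
$$

*In particular, suppose Assumption 4 holds. Then $\sum_{i\in\mathcal N}(\sqrt{\rho_i}-1)^2\le\kappa p$. For every $\eta>0$, there is a set of at most $\kappa p/\eta^2$ systems such that all $i,k\in\mathcal N$ outside it satisfy*

$$
\frac{S_i}{(1+\eta)^2}\le\frac{R_i(\alpha^*)}{\alpha_i^*}\le S_i,\qquad
\frac1{(1+\eta)^2}\le\frac{\alpha_i^*/\alpha_k^*}{S_k/S_i}\le(1+\eta)^2 .
$$

*Proof.* We add effort to $\mathcal P$ and determine how much can then be removed from $\mathcal N$. If $\rho_i>1$, choose $\theta_i\in(1,\rho_i)$ and set $c_i=(\sqrt{\theta_i}-1)^2/\kappa_i$. If $\rho_i=1$, set $c_i=0$. For small $\varepsilon>0$, define

$$
n_\ell=n_\ell^*+\varepsilon\quad(\ell\in\mathcal P),\qquad n_i=n_i^*-c_i\varepsilon\quad(i\in\mathcal N).
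$$

We claim that $n$ is feasible for Problem $C$. By monotonicity, $R_0(n)\ge1$.

Fix $i\in\mathcal N$ and $w\in\mathcal A_i$, with all systems outside $\mathcal P\cup\{i\}$ at their means. The cost $\sum_kn_k^*I_k(w_k)$ is at least one. Passing from $n^*$ to $n$ changes it by $\varepsilon\,(I_{\mathcal P}(w)-c_iI_i(w_i))$. So we need only consider the case $I_{\mathcal P}(w)<c_iI_i(w_i)$. There $c_i>0$, and (3) gives

$$
\sqrt{S_i}\le(1+\sqrt{\kappa_ic_i})\sqrt{I_i(w_i)}=\sqrt{\theta_iI_i(w_i)} .
$$

The new cost is therefore at least

$$
n_iI_i(w_i)\ge\frac{n_iS_i}{\theta_i}=\frac{\rho_i-c_i\varepsilon S_i}{\theta_i}.
$$

This exceeds one for all $\varepsilon$ below a threshold that does not depend on $w$. The claim follows.

Optimality of $n^*$ now gives $p-\sum_ic_i\ge0$. Letting $\theta_i\uparrow\rho_i$ proves (7). Under Assumption 4, take $\kappa_i=\kappa$. At most $\kappa p/\eta^2$ systems can have $\sqrt{\rho_i}>1+\eta$, and (2) gives the remaining assertions. □

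Under Assumption 4, the root-mean-square value of $\sqrt{\rho_i}-1$ is thus at most $\sqrt{\kappa p/(r-p)}$. So the law holds for all but a vanishing fraction of systems whenever $p=o(r)$.

Theorem 4.1 also controls every individual system if each member of $\mathcal P$ faces enough competition. Fix $c>0$. Say that $i\in\mathcal N$ *challenges* $\ell\in\mathcal P$ if some objective $j$ has the following property: for all $u\in[0,c]$, replacing $h_{\ell j}$ by $h_{\ell j}+u$ in the definition of $\mathcal U$ reduces the score of $i$ to at most $(1-cu)S_i$.

**Corollary 4.2.** *Suppose Assumption 4 holds, with $c\le\beta$ in case (b). If every $\ell\in\mathcal P$ has at least $N\ge64\kappa p/c^4$ challengers, then*

$$
1-\frac1{\rho_i}\le\frac{8\kappa}{c^2\underline\sigma^2S_i}\sqrt{\frac{\kappa p}{N}}\qquad\text{for all }i\in\mathcal N .
$$

*Proof.* Fix $\ell\in\mathcal P$ and put $\zeta=n_\ell^*/\underline\sigma^2$. For a challenger $k$, moving system $\ell$ by $u\le c$ in the relevant objective shows that

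$$
1=R_k(n^*)\le\zeta u^2/2+\rho_k(1-cu).
$$

Divide by $\rho_k\ge1$ and take $u=c/(1+\zeta)$. This gives $1-1/\rho_k\ge c^2/(2+2\zeta)$.

By Theorem 4.1, some challenger has $1-1/\rho_k\le2(\sqrt{\rho_k}-1)\le2\sqrt{\kappa p/N}$. Hence

$$
1+\zeta\ge\frac{c^2}{4}\sqrt{\frac N{\kappa p}}\ge2,\qquad\text{so}\qquad\zeta\ge\frac{c^2}{8}\sqrt{\frac N{\kappa p}} .
$$

This holds for every $\ell\in\mathcal P$. Now apply (5). □

### 4.2. A Necessary and Sufficient Condition for the Limit

Let $d=1$. Fix an infinite sequence of systems such that, for every $r\ge2$, the first $r$ satisfy Assumptions 1–3 and have best feasible system 1. Define

$$
\hat u_i=\arg\min_{u\ge0}\Big\{\frac{u^2}{2\sigma_1^2}+\frac{S_i(u)}{S_i}\Big\},\qquad
\omega_i=\frac{\hat u_i^2}{2\sigma_1^2S_i},\qquad\Omega_r=\sum_{i=2}^r\omega_i .
$$

The weight $\omega_i$ depends only on systems 1 and $i$, whereas $\rho_i$, $u_i$, and $m$ depend on $r$.

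The conditions $\omega_i>0$, $\lambda_i>0$, and $u_i>0$ are equivalent. They say that the constraint $x_i\le x_1$ has a nonzero multiplier in the program defining $R_i$. The original count $\tilde r$ is therefore the number of positive terms in $\Omega_r$. If $\omega_i=0$, then $S_i(\cdot)$ is constant on $[0,\infty)$, and $\rho_i=1$ for all $r\ge i$.

**Theorem 4.3.** *In this setting, the following statements hold.*

*(i) There is a constant $C_0$, depending only on the distribution of $H_1$, such that $\Omega_r>C_0$ implies*

$$
m\ge\sqrt{\Omega_r/8}\qquad\text{and}\qquad1-\frac1{\rho_i}\le\frac{\kappa_i}{S_i}\sqrt{\frac8{\Omega_r}}\quad(2\le i\le r).
$$

*Hence $\Omega_\infty=\infty$ implies (1) for all fixed $i,k\ge2$.*

*(ii) Suppose Assumption 4 holds and $\Omega_\infty<\infty$. Then $m$ is bounded in $r$, and $\inf_{r\ge i}\rho_i>1$ for every $i$ with $\omega_i>0$.*

*Consequently, under Assumption 4, $R_i(\alpha^*)/\alpha_i^*\to S_i$ for every $i\ge2$ if and only if $\Omega_\infty\in\{0,\infty\}$.*

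*Proof.* Suppose $u$ minimizes $f+cS_i(\cdot)$ on $[0,\infty)$, where $c>0$ and $f$ is convex and differentiable at $u$. Comparing one-sided derivatives gives

$$
f'(u)\ge c\lambda_i(u),\qquad f'(u)\le c\lambda_i(u')\ \text{ for }0\le u'<u. \tag{8}
$$

Choose $u_0>0$ such that $u/(2\sigma_1^2)\le K'(u)\le2u/\sigma_1^2$ on $[0,u_0]$.

*Proof of part (i).* Comparison with $u=0$ shows that $\hat u_i\le\sqrt2\sigma_1$. Put $c_0=\max(1,\sqrt2\sigma_1/u_0)$ and $L=\max(2m,c_0)$. We claim that

$$
\min(u_i,u_0)\ge\hat u_i/L .
$$

This is immediate if $u_i\ge\min(\hat u_i,u_0)$. Otherwise, apply (8) to both $u_i$ and $\hat u_i$, and use $n_i^*\ge1/S_i$:

$$
\frac{2mu_i}{\sigma_1^2}\ge mK'(u_i)\ge n_i^*\lambda_i(u_i)\ge\frac{\lambda_i(u_i)}{S_i}\ge\frac{\hat u_i}{\sigma_1^2}.
$$

This proves the claim. It follows that

$$
q_i\ge\frac{K(u_i)}{S_i}\ge\frac{\min(u_i,u_0)^2}{4\sigma_1^2S_i}\ge\frac{\omega_i}{2L^2}.
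$$

Lemma 3.3 now gives $2L^2\ge\Omega_r$. If $\Omega_r>C_0:=2c_0^2$, then $L=2m$, so $m\ge\sqrt{\Omega_r/8}$. The error bound follows from (5). Since $\kappa_i$ can be chosen independently of $r$, (2) gives the limits.

*Proof of part (ii).* Put $B=(1+\sqrt\kappa)^2$. Inequality (3) gives $\sqrt{S_i}\le\sqrt{S_i(u_i)}+\sqrt{\kappa K(u_i)}$. Since $q_i\le1$, we obtain $S_i\le BS_i(u_i)$. The equation $mK(u_i)+n_i^*S_i(u_i)=1$ then yields

$$
\rho_i\le B,\qquad K(u_i)\le1/m .
$$

Suppose $m>\max\{2B,\,1/J,\,1/K(u_0)\}$. Then every $u_i$ is less than $u_0$. If $u_i>\hat u_i$, then (8) gives

$$
\frac{mu_i}{2\sigma_1^2}\le mK'(u_i)\le n_i^*\lambda_i(\hat u_i)\le\frac{B\lambda_i(\hat u_i)}{S_i}\le\frac{B\hat u_i}{\sigma_1^2},
$$

which contradicts $m>2B$. So $u_i\le\hat u_i$, and hence $K(u_i)\le\hat u_i^2/\sigma_1^2=2\omega_iS_i$. The equality case of Lemma 3.3 gives

$$
1=\sum_{i=2}^rq_i\le B\sum_{i=2}^\infty\min\Big\{2\omega_i,\frac1{mS_i}\Big\}.
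$$

By dominated convergence, the right side tends to zero as $m\to\infty$. Therefore $m\le\bar m$ for some $\bar m$ independent of $r$.

Finally, dividing (6) by $\rho_i\ge1$ gives

$$
\frac1{\rho_i}\le\min_{u\ge0}\Big\{\bar mK(u)+\frac{S_i(u)}{S_i}\Big\}.
$$

The expression in braces equals one at $u=0$ and has right derivative $-\lambda_i/S_i$ there. If $\omega_i>0$, its minimum is less than one and does not depend on $r$. □

The series can be evaluated in the usual models.

**Proposition 4.4.** *Let $d=1$.*

*(i) Under Assumption 4(a),*

$$
\frac{\sigma_1^2\lambda_i^2}{2S_i(S_i+\kappa)^2}\le\omega_i\le\frac{\sigma_1^2\lambda_i^2}{2S_i(S_i+1/\kappa)^2}.
$$

*(ii) Under Assumption 4(b), there is $c>0$, independent of $i$ and $r$, with two properties. If system $i$ is feasible, then $\omega_i\ge c$. If $H_i$ is independent of $G_i$, then $\omega_i\ge c(h_i-h_1)_+^2$.*

*Proof.* See Appendix C. □

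Under Assumption 4(b), the limit (1) therefore holds whenever the number of feasible systems tends to infinity, however small the gaps become. It also holds under the original gap assumption and $\tilde r\to\infty$, provided each objective is independent of its constraints.

### 4.3. Gaussian Constants and the Allocation to the Best Feasible System

Let $d=1$, and let the observations be Gaussian with arbitrary nonsingular covariance matrices. Write $\tau_i^2=\operatorname{Var}(H_i\mid G_i)$, and define

$$
\chi_i=\frac{\sigma_1^2}{\tau_i^2},\qquad a=\max_{i\ge2}\frac{\chi_i}{S_i},\qquad
b_i=\frac{\sigma_1^2\lambda_i^2}{2S_i^2},\qquad V=\sum_{i=2}^r\frac{b_i}{S_i}.
$$

Here $\lambda_i$ is a multiplier of the quadratic program that computes $S_i$. These quantities thus require no optimization beyond the scores.

**Theorem 4.5.** *For every such problem, the following statements hold.*

*(i) $\displaystyle\sum_{i=2}^r\frac{\min\{\rho_i-1,(\rho_i-1)^2\}}{\chi_i}\le1$, with equality if $s=0$ and $\sigma_i\ge\sigma_1$ for all $i$.*

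*(ii) $\displaystyle\frac{b_i}{m+a}\le1-\frac1{\rho_i}\le\frac{b_i}m$ for all $i\ge2$.*

*(iii) $\big|\,m-\max(1/J,\sqrt V)\,\big|\le a$.*

*Proof.* We use the properties of $S_i(\cdot)$ established in Lemma C.1. Stationarity in (6) reads

$$
mu_i/\sigma_1^2=n_i^*\lambda_i(u_i). \tag{9}
$$

*Proof of part (i).* Put

$$
\zeta=\frac{u_i\lambda_i(u_i)}{2S_i(u_i)},\qquad Q=\chi_iq_i=\frac{u_i^2}{2\tau_i^2S_i(u_i)}.
$$

Lemma C.1(b) gives $0\le\zeta\le\sqrt Q$. By (9), the equation $R_i(n^*)=1$ becomes $n_i^*S_i(u_i)(1+\zeta)=1$. By Lemma C.1(a),

$$
S_i\le S_i(u_i)+u_i\lambda_i(u_i)+\frac{u_i^2}{2\tau_i^2}=S_i(u_i)(1+2\zeta+Q).
$$

Hence $\rho_i-1\le(\zeta+Q)/(1+\zeta)$. This expression is monotone in $\zeta$, and its values at $\zeta=0$ and $\zeta=\sqrt Q$ are $Q$ and $\sqrt Q$. Therefore $\min\{\rho_i-1,(\rho_i-1)^2\}\le\chi_iq_i$. Sum over $i$ and use Lemma 3.3.

If $s=0$, then $S_i(u)=(h_i-h_1-u)_+^2/(2\sigma_i^2)$. The preceding display is then an equality, $\zeta=\sqrt Q$, and $\sum_iq_i=1$. If also $\sigma_i\ge\sigma_1$, then $\rho_i-1=\sqrt Q\le1$, which gives equality in (i).

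*Proof of part (ii).* Lemma C.1(a) gives $S_i(u)\le S_i-\lambda_iu+u^2/(2\tau_i^2)$. Dividing (6) by $\rho_i\ge1$, we obtain

$$
1-\frac1{\rho_i}\ge\max_{u\ge0}\Big\{\frac{\lambda_iu}{S_i}-\frac{(m+a)u^2}{2\sigma_1^2}\Big\}=\frac{b_i}{m+a}.
$$

The upper bound is trivial if $b_i=0$. Otherwise, convexity of $\sqrt{S_i(\cdot)}$ gives

$$
\sqrt{S_i}\le\sqrt{S_i(u)}+\frac{\lambda_iu}{2\sqrt{S_i}}=\sqrt{S_i(u)}+\sqrt{b_iS_iK(u)}\qquad(u\ge0).
$$

So $b_iS_i$ is a comparison constant, and (5) applies.

*Proof of part (iii).* By (9) and Lemma C.1(a), $mu_i/\sigma_1^2\ge(\lambda_i-u_i/\tau_i^2)/S_i$. Hence

$$
u_i\ge\frac{\sigma_1^2\lambda_i}{S_i(m+a)},\qquad q_i\ge\frac{b_i}{S_i(m+a)^2}.
$$

Lemma 3.3 gives $m\ge\sqrt V-a$, and feasibility gives $m\ge1/J$.

For the upper bound we may suppose $m>\max(a,1/J)$. By Lemma C.1(b), $\lambda_i(u_i)^2/S_i(u_i)\le\lambda_i^2/S_i$ and $b_i\le a$. Using (9) and part (ii),

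$$
q_i=\frac{\sigma_1^2(n_i^*)^2\lambda_i(u_i)^2}{2m^2S_i(u_i)}\le\frac{\rho_i^2b_i}{m^2S_i}\le\frac{b_i}{S_i(m-a)^2}.
$$

Since $\sum_iq_i=1$, we conclude that $m\le a+\sqrt V$. □

Now consider any sequence of such problems with $a+1/J=o(\sqrt V)$, and put $W=\sum_{i\ge2}1/S_i$. Parts (ii) and (iii) give $m\sim\sqrt V$ and $\max_i\rho_i\to1$. Since $V\le aW$, we also have $m=o(W)$, so $1/z^*=m+\sum_i\rho_i/S_i\sim W$. Therefore

$$
\rho_i-1=(1+o(1))\frac{b_i}{\sqrt V}\ \text{ uniformly in }i,\qquad\alpha_1^*\sim\frac{\sqrt V}{W}.
$$

The first relation is the leading error in the SCORE law. The second determines the allocation to the best system, which Theorem 4.4 of Pasupathy et al. [2014] gives only up to constant factors.

## 5. A SCORE ALLOCATION WITH A GUARANTEE

We return to general $d$ and suppose Assumption 4 holds. The following allocation treats a few difficult systems exactly and uses scores for the rest.

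Fix $0\le k<|\mathcal N|$. Let $\mathcal C\subset\mathcal N$ consist of $k$ systems with the smallest scores, and let $S_\circ$ be the smallest score in $\mathcal N\setminus\mathcal C$. Let $n^\circ$ solve Problem $C$ for the systems $\mathcal P\cup\mathcal C$ alone. Put

$$
L=\sum_{i\in\mathcal P\cup\mathcal C}n_i^\circ+\sum_{i\in\mathcal N\setminus\mathcal C}\frac1{S_i},\qquad\theta=\sqrt{\frac{\kappa p}{S_\circ L}} .
$$

Let $\alpha^{(k)}$ be the allocation proportional to

$$
n_i=\begin{cases}\max\Big\{n_i^\circ,\ \dfrac{\kappa(1+\theta)}{\theta S_\circ}\Big\},&i\in\mathcal P,\\[6pt] n_i^\circ,&i\in\mathcal C,\\[2pt] (1+\theta)/S_i,&i\in\mathcal N\setminus\mathcal C .\end{cases}
$$

**Theorem 5.1.** *Under Assumption 4,*

$$
z(\alpha^{(k)})\ge\frac{z^*}{(1+\theta)^2}\qquad\text{and}\qquad\theta\le\sqrt{\frac{\kappa p}{k+1}} .
$$

*Proof.* The restriction of $n^*$ to $\mathcal P\cup\mathcal C$ is feasible for the smaller problem, and $n_i^*\ge1/S_i$ for the other systems. Hence $L\le1/z^*$. Also $n_i^\circ\ge1/S_i$ on $\mathcal C$, so

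$$
L\ge\sum_{i\in\mathcal N}\frac1{S_i}\ge\frac{k+1}{S_\circ}.
$$

This proves the bound on $\theta$.

By monotonicity, $R_i(n)\ge1$ for $i\in\{0\}\cup\mathcal C$. For $i\in\mathcal N\setminus\mathcal C$, inequality (4) gives

$$
\frac1{R_i(n)}\le\frac1{1+\theta}+\frac{\theta S_\circ}{(1+\theta)S_i}\le1 .
$$

Thus $z(n)\ge1$. Finally,

$$
\sum_in_i\le(1+\theta)L+\frac{p\kappa(1+\theta)}{\theta S_\circ}=(1+\theta)^2L\le\frac{(1+\theta)^2}{z^*}.
$$

Normalizing $n$ completes the proof. □

A relative loss of at most $\varepsilon$ therefore requires the scores and one allocation problem with $O(\kappa p/\varepsilon^2)$ systems, whatever the value of $r$.

For $d=1$ and $k=0$, the allocation is in closed form, with $n_1^\circ=1/J$. If the scores also lie in a fixed compact subset of $(0,\infty)$, then $\theta=O(r^{-1/2})$, whether or not $\Omega_r$ diverges.

## 6. EXAMPLES

The first example shows that the Gaussian bound in Theorem 4.1 is sharp within a factor of four, for every $p$ and every $\kappa\ge1$.

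**Example 6.1.** Let $d=2$ and $s=0$, with Gaussian observations. For $\ell\le p$, Pareto system $\ell$ has mean $(3\ell,-3\ell)$ and covariance $\kappa$ times the identity. It has $N$ satellites, each with mean $(3\ell+1,-3\ell+1)$ and identity covariance.

For a satellite $i$ of $\ell$, membership in $\mathcal A_i$ requires $x_{ij}\le x_{\ell j}$ for some $j$. The cheapest such configuration moves only those two coordinates, and it does belong to $\mathcal A_i$. Hence

$$
S_i=\frac12,\qquad R_i(n)=\frac1{2(1/n_i+\kappa/n_\ell)}.
$$

Without the constraint on $R_0$, Problem $C$ splits into $p$ identical problems. Each has the unique solution

$$
n_\ell=2(\kappa+\sqrt{\kappa N}),\qquad n_i=2(1+\sqrt{\kappa/N}).
$$

At this point $R_0\ge9n_\ell/(4\kappa)>1$, so it also solves Problem $C$. Thus every suboptimal system has

$$
\rho_i=1+\sqrt{\frac{\kappa}{N}}=1+\sqrt{\frac{\kappa p}{r-p}} .
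$$

As $N\to\infty$, the sum $\sum_i(\sqrt{\rho_i}-1)^2$ tends to $\kappa p/4$. If instead $N$ is fixed and $p\to\infty$, then no $\rho_i$ tends to one. So the condition $p=o(r)$ cannot be dropped.

The second example shows that Theorems 4.2 and 4.3 of Pasupathy et al. [2014] do not hold as stated.

**Example 6.2.** Let $d=s=1$ and $\gamma=0$. All systems are bivariate Gaussian with unit variances and correlation $1/2$. Their means are

$$
\mu_1=(0,-1),\quad\mu_2=(1,-1),\quad\mu_3=(-1,1),\quad\mu_i=(\tfrac12+2^{-i},\,1)\ \text{ for }i\ge4 .
$$

The means are bounded, all objective and constraint gaps are at least $1/2$, and the covariance eigenvalues are $1/2$ and $3/2$. The original Assumptions 1–7 therefore hold.

Direct calculation gives $S_2(u)=(1-u)_+^2/2$ and $S_3(u)=1/2$ for $u\ge0$. For $i\ge4$,

$$
-\nabla I_i(0,0)=\tfrac43\big(2^{-i},\ \tfrac34-2^{-i-1}\big)>0 .
$$

So the score is attained at $(0,0)$, and $\lambda_i=\frac43\,2^{-i}>0$. Infeasibility alone gives $S_i\ge1/2$. In particular, $\tilde r=r-2\to\infty$.

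Here $J=1/2$ and $R_2(n)\le n_1/2$. The constraint $n_1\ge1/J$ is therefore redundant, and the original relaxation coincides with the full problem.

In Theorem 4.5 we have $a=8/3$, $b_2=2$, and

$$
4\le V\le4+\sum_{i\ge4}4\lambda_i^2=4+\tfrac1{27}.
$$

Part (iii) gives $m+a\le\sqrt V+2a<8$, and part (ii) then gives $\rho_2>4/3$. Since $\rho_3=1$, for every $r\ge3$ we obtain

$$
\frac{R_2(\alpha^*)}{\alpha_2^*}<\frac34S_2,\qquad\frac{\alpha_2^*}{\alpha_3^*}>\frac43,\qquad\text{although }\ \frac{S_3}{S_2}=1 .
$$

The step that fails is in the original proof of Theorem 4.1(iv). It places the minimizer of the pairwise rate problem between the minimizers for the quadratic envelopes. Bounds on the values of a rate function do not imply such bounds on a constrained minimizer.

## 7. CONCLUDING REMARKS

Under Assumption 4, the total squared error of the SCORE law, on the square-root scale, is controlled by the size of the selected set. It does not grow as suboptimal systems are added or as gaps shrink. This gives a reason for the law's accuracy on large problems that does not depend on a minimum gap. With one objective, a single series decides whether the remaining exceptional systems also obey the law in the limit.

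Two questions remain. With several objectives, Corollary 4.2 gives only a sufficient condition for convergence at every system. Also, our guarantees use the true scores, and we make no claim about the error exponent of a sequential procedure that estimates them.

## APPENDIX

### A. PROOF OF LEMMA 3.1

Suppose the sample means lie outside $\mathcal A_0$ and every $\mathcal A_i$. Then the members of $\mathcal P$ appear feasible and mutually incomparable. Every other system appears infeasible, or strictly worse in all objectives than some member of $\mathcal P$. By transitivity, the selected set is $\mathcal P$. Hence FS is contained in the union of these sets.

That union is a finite union of polyhedra. Making the defining inequalities of any one of them strict gives a nonempty open subset of FS. Each polyhedron contains the configuration that places every system at $(h_1,\gamma)$. By Assumption 3, this configuration is interior to the effective domain of $\sum_k\alpha_kI_k$.

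Each open polyhedron therefore contains a point of finite cost. By convexity, the infimum of the cost over it equals the infimum over its closure. Cramér's theorem [Dembo and Zeitouni 1998] and independence now give the rate $z(\alpha)$.

The function $z$ is an infimum of linear functions, so it is upper semicontinuous and attains its maximum on the simplex. For $\alpha>0$, the cost has compact level sets and vanishes only at the true means. Assumption 2 therefore gives $z^*>0$.

Leaving $\mathcal P$ at its means shows that $R_i(\alpha)\le\alpha_iS_i$. Thus $z^*<\infty$ and $n_i^*\ge1/S_i$ for $i\in\mathcal N$.

For $\ell\in\mathcal P$, move system $\ell$ alone to $(h_k,\gamma)$, where $k\ne\ell$ and $k\in\mathcal P$ if $p>1$. The resulting configuration has finite cost and lies in $\mathcal A_0$ or in some $\mathcal A_i$. Hence $\alpha_\ell^*>0$.

Homogeneity shows that $n^*$ solves Problem $C$. For $i\in\mathcal N$, the variable $n_i$ enters only $R_i$, which is concave and hence continuous in $n_i>0$. If $R_i(n^*)>1$, we could reduce $n_i^*$. So $R_i(n^*)=1$. □

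### B. PROOF OF LEMMA 3.2

Fix $w\in\mathcal A_i$, and define $v\ge0$ by $v_j=\max_{\ell\in\mathcal P}(x_{\ell j}-h_{\ell j})_+$. Then

$$
x_i-v\in\mathcal U,\qquad|v|^2\le\sum_{\ell\in\mathcal P}|w_\ell-\mu_\ell|^2. \tag{10}
$$

If $v=0$, then $I_i(w_i)\ge S_i$ and (3) holds. Assume $v\ne0$.

The set $\mathcal U$ is a finite union of orthants $\{x\le b\}$, where each $b_j$ is $+\infty$ or some $h_{\ell j}$. This is the phantom Pareto representation of Hunter and McClosky [2016] and Applegate et al. [2020]. Choose such a $b$ with $x_i-v\le b$, and define the convex nonincreasing function

$$
\phi(t)=\inf\{I_i(x,y):x\le b+tv/|v|,\ y\le\gamma\}.
$$

Since $\phi(0)\ge S_i$ and $\phi(|v|)\le I_i(w_i)$,

$$
\sqrt{S_i}-\sqrt{I_i(w_i)}\le\frac{\phi(0)-\phi(|v|)}{\sqrt{\phi(0)}}. \tag{11}
$$

For $t>0$ with $\phi(-t)<\infty$, convexity and nonnegativity give

$$
\phi(0)-\phi(|v|)\le\phi(-t)\min(|v|/t,\,1). \tag{12}
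$$

*Existence.* Let $\underline h$ be the lower corner of $\mathcal H$, so that $\underline h\le b$. By Assumption 3, $I_i$ is bounded on a ball of some radius $t>0$ about $(\underline h,\gamma)$. So $\phi(-t)$ is bounded uniformly in $w$.

The cumulant generating functions are finite near zero. Hence there is $c>0$ with $I_\ell(\xi)\ge c\min(|\xi-\mu_\ell|,t)^2$ for all $\xi$ and all $\ell\in\mathcal P$. By (10), $I_{\mathcal P}(w)\ge c\min(|v|,t)^2$. Together with (11), (12), and $\phi(0)\ge S_i>0$, this gives (3) with a finite constant.

*Case (a).* Here $\sqrt{I_i}$ is Lipschitz with constant $1/(\sqrt2\,\underline\sigma)$. By (10),

$$
\sqrt{S_i}\le\sqrt{I_i(x_i-v,y_i)}\le\sqrt{I_i(w_i)}+\frac{|v|}{\sqrt2\,\underline\sigma},\qquad|v|^2\le2\bar\sigma^2I_{\mathcal P}(w).
$$

This is (3) with $\kappa=\bar\sigma^2/\underline\sigma^2$.

*Case (b).* Each $I_k$ is nondecreasing along rays from $\mu_k$. The lower envelope therefore gives

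$$
I_k(\xi)\ge\frac{\min(|\xi-\mu_k|,\beta)^2}{2\bar\sigma^2}\qquad\text{for all }\xi. \tag{13}
$$

With (10), this yields $\min(|v|,\beta)\le\bar\sigma\sqrt{2I_{\mathcal P}(w)}$.

Let $\mu'\in\mathcal B$ be the coordinatewise minimum of $\mu_i$ and $(b,\gamma)$. Then $\Delta=|\mu_i-\mu'|\in(0,D]$ is the distance from $\mu_i$ to $\{x\le b,\ y\le\gamma\}$. Put $t=\min(\Delta,\beta)$, so that $t\le\Delta\le Dt/\beta$. Use (13), and the upper envelope at $\mu'-t(v/|v|,0)$, to get

$$
\phi(0)\ge\frac{t^2}{2\bar\sigma^2},\qquad\phi(-t)\le\frac{(\Delta+t)^2}{2\underline\sigma^2}\le\frac{2D^2t^2}{\beta^2\underline\sigma^2}.
$$

Substituting these in (11) and (12),

$$
\sqrt{S_i}-\sqrt{I_i(w_i)}\le\frac{\sqrt2\,\bar\sigma}{t}\cdot\frac{2D^2t^2}{\beta^2\underline\sigma^2}\cdot\frac{\min(|v|,\beta)}{t}\le\Big(\frac{2D\bar\sigma}{\beta\underline\sigma}\Big)^2\sqrt{I_{\mathcal P}(w)} .
$$

This is (3) with the stated $\kappa$. □

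### C. THE GAUSSIAN SCORE FUNCTION AND PROOF OF PROPOSITION 4.4

**Lemma C.1.** *Let $d=1$, and let system $i$ be Gaussian. Then $S_i(\cdot)$ is continuously differentiable, and the following hold on $[0,\infty)$.*

*(a) The function $\lambda_i(\cdot)$ is Lipschitz with constant $\tau_i^{-2}$, and $\lambda_i(u)\le(\lambda_i-u/\sigma_i^2)_+$.*

*(b) The function $\sqrt{S_i(\cdot)}$ is convex, and $\lambda_i(u)^2\le2S_i(u)/\tau_i^2$.*

*Proof.* Put $f(x)=\min_{y\le\gamma}I_i(x,y)$. The first diagonal entry of $\Sigma_i^{-1}$ is $\tau_i^{-2}$. Hence $f(x)-x^2/(2\tau_i^2)$ is an infimum of affine functions, and so is concave. The function $I_i(x,y)-(x-h_i)^2/(2\sigma_i^2)$ is jointly convex, so $f(x)-x^2/(2\sigma_i^2)$ is convex.

Thus $f$ is continuously differentiable, and the difference quotients of $f'$ lie in $[\sigma_i^{-2},\tau_i^{-2}]$. Since $S_i(u)=\min_{x\le h_1+u}f(x)$, we have $\lambda_i(u)=(-f'(h_1+u))_+$. This proves (a).

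For (b), use the norm $\|\xi\|=(\xi^T\Sigma_i^{-1}\xi/2)^{1/2}$. In this norm, $\sqrt{S_i(u)}$ is the distance from $(h_i-u,g_i)$ to the convex set $\{x\le h_1,\ y\le\gamma\}$. It is therefore convex in $u$ and Lipschitz with constant $1/(\sqrt2\,\tau_i)$. Differentiating its square gives the stated inequality. □

*Proof of Proposition 4.4(i).* Stationarity gives $\hat u_iS_i/\sigma_1^2=\lambda_i(\hat u_i)$. By Lemma C.1(a),

$$
\frac{\sigma_1^2\lambda_i}{S_i+\sigma_1^2/\tau_i^2}\le\hat u_i\le\frac{\sigma_1^2\lambda_i}{S_i+\sigma_1^2/\sigma_i^2}.
$$

The variances $\sigma_1^2$, $\sigma_i^2$, and $\tau_i^2$ all lie in $[\underline\sigma^2,\bar\sigma^2]$. Substitute in the definition of $\omega_i$. □

*Proof of Proposition 4.4(ii).* We may assume $\Delta=h_i-h_1>0$. Below, $c_1,c_2,c_3$ are positive constants independent of $i$ and $r$. Let $F$ be the rate function of $H_i$.

If $i$ is feasible, then $S_i(\Delta)=0$ and $S_i(\Delta/2)\ge F(h_i-\Delta/2)$. If $H_i$ is independent of $G_i$, then $S_i(u)-F(h_1+u)$ is constant on $[0,\Delta]$. In both cases, (13) and $\Delta\le D$ give

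$$
S_i(\Delta/2)-S_i(\Delta)\ge F(h_i-\Delta/2)\ge c_1\Delta^2 .
$$

By convexity, $\lambda_i(\Delta/2)\ge2c_1\Delta$. By (8), either $\hat u_i\ge\Delta/2$ or $\hat u_i\ge2c_1\sigma_1^2\Delta/S_i$. Since $S_i\le D^2/(2\underline\sigma^2)$, in either case $\hat u_i\ge c_2\Delta$. Hence $\omega_i\ge c_3\Delta^2/S_i$.

The same bound on $S_i$ now settles the independent case. If $i$ is feasible, use instead $S_i\le I_i(h_1,g_i)\le\Delta^2/(2\underline\sigma^2)$. □
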